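# One Degenerate Constraint and One Backtracking Step Can Make Finite Identification by Gradient Projection Undecidable

Claude

*Autonomous unpublished manuscript*

Abstract—**Bertsekas proved that gradient projection with an Armijo rule along the projection arc identifies the active constraints in finitely many iterations under strict complementarity and second-order sufficiency. We show that a single zero multiplier can rule out any effective criterion for identification. Fix real algebraic Armijo parameters $s>0$, $0<\beta<1$, $0<\sigma<1/2$. We construct one strictly convex quadratic program on the nonnegative orthant, with algebraic data and only one active constraint at its solution, for which it is undecidable whether the method, run in exact arithmetic from a given algebraic point, identifies that constraint. When it does, the number of iterations required has no computable bound. The Lipschitz constant $L$ of the gradient can be arbitrarily close to $2(1-\sigma)/s$. This is the exact threshold: at or below it, identification is decidable for all strictly convex quadratic programs on the orthant with algebraic data. For prescribed algebraic step sizes, the question is decidable for a constant step in $(0,2/L)$, but undecidable for any two distinct steps used alternately, even at condition numbers arbitrarily close to one.**

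## I. Introduction

The gradient projection method of Goldstein [2] and Levitin and Polyak [3], applied to the problem

$$\text{minimize } f(x)=\tfrac12x'Hx+c'x\quad\text{subject to } x\ge 0,\tag{1}$$

is the iteration

$$x_{k+1}=x_k(a_k),\qquad x(a)=[x-a\nabla f(x)]^+ .\tag{2}$$

Throughout, $H$ is symmetric and positive definite with largest eigenvalue $L$, and $\bar x$ is the solution. Superscripts index coordinates, $[\cdot]^+$ is the coordinatewise positive part, and $A(x)=\{i\mid x^i=0\}$. A run *identifies* the active constraints if $A(x_k)=A(\bar x)$ for all large $k$.

In 1976 Bertsekas [1] proposed taking for $a_k$ the first of the numbers $s,\beta s,\beta^2s,\dots$ that passes the test

$$f(x_k)-f[x_k(a)]\ge\sigma|x_k-x_k(a)|^2/a,\tag{3}$$

or, in a second version, the test

$$f(x_k)-f[x_k(a)]\ge\sigma\nabla f(x_k)'[x_k-x_k(a)].\tag{4}$$

For problem (1), his Propositions 2 and 3 show that both rules identify the active constraints provided none is *degenerate*, that is, provided $\partial f(\bar x)/\partial x^i>0$ for all $i\in A(\bar x)$. This result was extended to more general constraint sets in [4], [5], and explicit iteration bounds for constant steps were given in [6]. All of these results assume nondegeneracy.

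Simple examples show that identification can fail at a degenerate solution; see, e.g., [7]. The general theory for this case [8], [9] determines the eventual status of the nondegenerate constraints and leaves that of the degenerate ones open. For one method, the primal-dual hybrid gradient method on linear programs, the degenerate indices have recently been settled as well [10]. One may therefore hope to complete Bertsekas's theorem by a criterion that says, at least for quadratic problems with few degenerate constraints, whether and by when identification occurs.

We show that no effective criterion of this kind exists in general, even for one degenerate constraint. All our results concern exact arithmetic and real algebraic data. In Section II we construct a fixed problem on which iteration (2), with two alternating step sizes, identifies the only active constraint if and only if a counter machine halts on an input encoded in the starting point. In Section III we make both Armijo rules choose these step sizes. This can be done for every $s$ and $\beta$, every $\sigma<1/2$, and any bound on $L$ exceeding $2(1-\sigma)/s$. We also prove that identification is decidable when $L\le 2(1-\sigma)/s$, the range in which Lemma 2 of [1] excludes backtracking. Section IV treats the diagonally scaled method used in the experiments of [1].

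Simulation of machines by piecewise affine maps is classical [11], [12], and our Lemma 1 starts from such an encoding. Undecidable questions are also known for control systems and integer loops with two linear pieces [13], [14]. In those works the pieces may be chosen freely. Here the linear maps are the commuting symmetric matrices $I-aH$, and all the computation must pass through one orthogonal projection on a half-space. Earlier hardness results for gradient methods concern changing cost functions [15], nonconvex costs given by circuits [16], or verification over a finite horizon [17]. We know of no published undecidability result for identification by gradient projection.

## II. Two Alternating Step Sizes

By *algebraic* we mean real algebraic. Arithmetic and comparisons with such numbers can be performed exactly. A quantity is *affine in $2^{-N}$* if it equals $\alpha_0+2^{-N}\alpha_1$, with algebraic $\alpha_0,\alpha_1$ independent of $N$.

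A two-counter machine is a finite program whose instructions increment a counter, or branch on whether a counter is zero and decrement it if not, or halt. By Minsky's theorem [18], there is a machine for which it is undecidable, given an integer $N\ge0$, whether it halts from the counter values $(N,0)$. We fix such a machine. Let $\tau=\tau(N)$ be the number of steps it makes before halting, with $\tau=\infty$ if it never halts.

We consider costs of the form

$$f(x)=\tfrac12(x-\bar x)'H(x-\bar x),\qquad \bar x=(0,1,\dots,1).\tag{5}$$

Only the first constraint is active at $\bar x$, and it is degenerate. If $|x-\bar x|<1$ and $aL\le2$, then $|(I-aH)(x-\bar x)|\le|x-\bar x|<1$. Hence only the first coordinate can be truncated in (2), and $|x(a)-\bar x|\le|x-\bar x|$. In this unit ball the other bounds may therefore be ignored, and the map $x-\bar x\mapsto x(a)-\bar x$ is positively homogeneous.

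*Definition:* A *universal instance* for a step-size rule is a cost (5), with $H$ algebraic and independent of $N$, together with feasible starting points $x_0$ affine in $2^{-N}$, such that for every $N$:

a) $|x_k-\bar x|<1$ for all $k$, and $x_k^1=0$ for all even $k$;

b) if $\tau=\infty$, then $x_k^1>0$ for infinitely many $k$;

c) if $\tau<\infty$, then $\{k\mid x_k^1>0\}$ is finite and contains some $k\ge\tau$.

On a universal instance the method identifies the active constraint exactly when the machine halts. Otherwise the active set changes infinitely often. Moreover, no computable function of $N$ bounds the identification time on the runs that do identify, since by c) such a bound would decide halting.

*Proposition 1:* Let $s>0$ and $\beta\in(0,1)$ be algebraic, and let $0<\epsilon<1$. The rule

$$a_k=\beta s\quad(k\text{ even}),\qquad a_k=s\quad(k\text{ odd})\tag{6}$$

has a universal instance with $H_{11}=1/s$, $\|sH-I\|\le\epsilon$, and $|x_k-\bar x|\le\epsilon^{k+1}$ for all $k$ and $N$.

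The proof uses three lemmas. The first expresses the machine as a scalar recurrence with a periodic kernel, whose generating function has poles at roots of unity. The variables $x^2,x^3,\dots$, however, will supply only positive real poles. The other two lemmas bridge this gap. They arrange that the truncation is usually inactive and that the computation is carried by the amounts cut off, which exchanges the roles of poles and zeros.

*Lemma 1:* There are positive integers $T,B$ with the following property. For every integer $\Theta\ge2$ there are rational $T$-periodic sequences $K$ and $F$, with $K$ independent of $N$ and $F$ affine in $2^{-N}$, such that the solution of

$$\xi_i=\Big[F_i+\sum_{d=1}^{i}K_d\,\xi_{i-d}\Big]^+,\qquad i=0,1,\dots\tag{7}$$

satisfies, with $i^*=(2\tau+1)T$,

$$\sum_{i<i^*}\Theta^{-i/T}\xi_i\le B,\qquad\text{and}\qquad \Theta^{-i^*/T}\xi_{i^*}=\Theta\ \text{ if }\tau<\infty.\tag{8}$$

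The proof is in the Appendix. It is essential that $T$ and $B$ do not depend on $\Theta$.

For $0<\phi<\pi$ define the rational function

$$S(\phi,t)=\frac{t\sin\phi}{1-2t\cos\phi+t^2},$$

whose Taylor series at zero is $\sum_{d\ge1}t^d\sin d\phi$.

*Lemma 2:* For every sufficiently large integer $\ell$ there are $\phi_1,\dots,\phi_{2T}\in(0,\pi)$ with

$$\ell\phi_{2j-1}\equiv\ell\phi_{2j}\equiv 2\pi j/T\pmod{2\pi},\qquad j=1,\dots,T,\tag{9}$$

such that the function

$$g(t)=-t+\sum_{j=1}^{2T}(-1)^{j+1}S(\phi_j,t)+S(2\pi/\ell,2t)$$

has the alternating signs $-,+,\dots,-$ at $4T+3$ increasing points, the first two of which are $1/4$ and $1/2$. Its Taylor coefficients satisfy

$$g_1\le-\tfrac12,\qquad |g_d|\le(T+2)2^d,\qquad g_d=0\ \text{ whenever }\ell\mid d.\tag{10}$$

*Proof:* As $\phi\downarrow0$, we have $S(\phi,t)\to0$ for each $t\ne1$, while $S(\phi,1)=\frac12\cot(\phi/2)\to\infty$.

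We first choose angles $\phi_j<1/(8T)$ one at a time, ignoring (9). We require that $-t+\sum_{i\le j}(-1)^{i+1}S(\phi_i,t)$ be negative at $1/4$ and have the signs $-,+,\dots,-$ at $2j+1$ increasing points greater than $1/2$, the middle one being $1$. For $j=0$ the single point $1$ will do. To pass to $j+1$, insert a point on each side of $1$, close enough to have the same sign as at $1$. Then take $\phi_{j+1}$ so small that the new term reverses the sign at $1$ and changes none of the other signs.

After $2T$ steps we have finitely many strict inequalities. For large $\ell$ they survive moving each angle by at most $2\pi/\ell$, so (9) can be imposed. As $\ell\to\infty$, the term $S(2\pi/\ell,2t)$ tends to zero at all the chosen points and to $+\infty$ at $t=1/2$, where the other terms remain bounded. This gives the sign pattern.

Finally,

$$g_d=-\delta_{d1}+\sum_{j=1}^{2T}(-1)^{j+1}\sin d\phi_j+2^d\sin(2\pi d/\ell),$$

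where $\delta_{d1}$ is the Kronecker symbol. For large $\ell$, this formula, (9), and $\sum_j\phi_j<1/4$ give (10). Q.E.D.

*Lemma 3:* There are a finite set $Z$ of positive algebraic numbers with largest element $z_*>2$, algebraic numbers $\gamma_z$, and a constant $C$, all independent of $N$, and initial values $\eta_z(0)$ affine in $2^{-N}$, such that the system

$$u_n=\Big[\sum_{z\in Z}\eta_z(n)\Big]^+,\qquad \eta_z(n+1)=z\,\eta_z(n)+\gamma_zu_n\tag{11}$$

satisfies $u_n\le C2^n$ for all $n$. The set $\{n\mid u_n>0\}$ is infinite if $\tau=\infty$. If $\tau<\infty$, it is finite and contains some $n\ge\tau$.

*Proof:* Put $B_1=(T+2)B+1$. Fix $\ell\ge3$ so large that Lemma 2 applies and

$$\Theta:=2^{\ell T}\ge8B_1+4 .$$

Take $K,F$ from Lemma 1 and expand them in the sequences $\cos(2\pi ji/T)$ and $\sin(2\pi ji/T)$, $j=1,\dots,T$. Replace these sequences by $\cos n\phi_{2j}$ and $\sin n\phi_{2j}$. By (9), we obtain sequences $\tilde K,\tilde F$, bounded uniformly in $N$, with $\tilde K_{\ell i}=K_i$ and $\tilde F_{\ell i}=F_i$. Let

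$$\psi_n=2^n\,\frac{1-\cos(2\pi n/\ell)}{1-\cos(2\pi/\ell)} .$$

Thus $\psi_n=0$ if $\ell\mid n$. Otherwise $\psi_n\ge2^n$, with equality if $n\equiv1\pmod \ell$.

For a large integer $M$, define

$$v_n=MB_1\psi_n-\tilde F_n+\sum_{d=1}^n(Mg_d-\tilde K_d)w_{n-d},\qquad u_n=[v_n]^+,\quad w_n=[-v_n]^+ .\tag{12}$$

We show that $u_n$ behaves as claimed, and then that it is generated by a system (11). Write $\hat w_n=2^{-n}w_n$ and $n^*=\ell i^*$. The symbol $O(1)$ denotes a quantity bounded independently of $n$, $N$, and $M$.

*Step 1: Simulation.* We claim that, for $n\le n^*$,

$$w_n=\xi_{n/\ell}\ \text{ if }\ell\mid n,\qquad v_n>0\ \text{ otherwise}.\tag{13}$$

Suppose this holds at all indices before $n$. Then (8) gives $\sum_{j<n}\hat w_j\le B$. If $\ell\mid n$, only multiples $d$ of $\ell$ contribute to (12). For these $g_d=0$, and also $\psi_n=0$, so $-v_n$ is the bracket in (7) with $i=n/\ell$. If $\ell\nmid n$, then for large $M$,

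$$2^{-n}v_n\ge MB_1-M(T+2)B-O(1)=M-O(1)>0 .$$

This proves (13). In particular, $u_n>0$ infinitely often if $\tau=\infty$. If $\tau<\infty$, then $u_{n^*-1}>0$ and $n^*-1\ge\tau$.

Choose $B_2\ge1$, independent of $M\ge1$ and of $N$, with

$$|MB_1\psi_n-\tilde F_n|\le MB_22^n,\qquad |Mg_d-\tilde K_d|\le MB_22^d .$$

Then $u_n\le MB_2(1+B)2^n$ for $n\le n^*$.

*Step 2: Behavior after halting.* Let $\tau<\infty$, so that $\hat w_{n^*}=\Theta$. At $n=n^*+1$, (10) gives

$$2^{-n}v_n\le MB_1+M(T+2)B-M\Theta/4+O(1)\le-2M+O(1).$$

Thus $\hat w_{n^*+1}\ge M$ for large $M$. Put $\Sigma_n=1+\sum_{j<n}\hat w_j$. Since $\Sigma_{n^*+1}\le1+B+\Theta$, the inequality

$$\hat w_n\ge12B_2\Sigma_n\tag{14}$$

holds at $n=n^*+1$ for large $M$. We may also assume $Mg_1-\tilde K_1\le-M/3$. If (14) holds at $n$, then

$$\hat w_{n+1}\ge\frac M6\hat w_n-MB_2\Sigma_n\ge\frac M{12}\hat w_n,\qquad \Sigma_{n+1}\le2\hat w_n .$$

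So (14) holds at $n+1$ provided $M\ge288B_2$. It follows that $w_n>0$, and hence $u_n=0$, for all $n>n^*$. None of the requirements on $M$ depends on $N$.

*Step 3: Positive poles.* The polynomial

$$p(t)=\big(1-4t\cos(2\pi/\ell)+4t^2\big)\prod_{j=1}^{2T}(1-2t\cos\phi_j+t^2)$$

has degree $4T+2$ and is positive on the real line. Identifying power series with the rational functions they represent, we have

$$G(t):=1-\sum_{d\ge1}\tilde K_dt^d+Mg(t)=\frac{q(t)}{p(t)}$$

for a polynomial $q$ with $q(0)=1$. Since $G(t)\sim-Mt$ at infinity, $q$ has degree $4T+3$.

Now fix $M$ large enough for Steps 1 and 2, and so large that $G$ has the same signs as $g$ at the points of Lemma 2. Together with $G(0)=1$, this gives $4T+3$ sign changes. Hence all zeros of $q$ are simple and positive, one lies in $(0,1/4)$, and none equals $1/2$. We may therefore write

$$(1-2t)q(t)=\prod_{z\in Z}(1-zt)$$

with distinct positive $z$ and with $z_*>4$.

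The generating function of $MB_1\psi_n-\tilde F_n$ has the form $r(t)/[(1-2t)p(t)]$, where $\deg r\le\deg p$ and the coefficients of $r$ are affine in $2^{-N}$. For the generating functions of $u_n,v_n,w_n$, equation (12) and $u=v+w$ give $u=Gw+r/[(1-2t)p]$. Eliminating $w$ and taking partial fractions, we obtain

$$v(t)=\frac{q(t)-p(t)}{q(t)}\,u(t)+\frac{r(t)}{(1-2t)q(t)}=\sum_{z\in Z}\frac{\gamma_z\,t\,u(t)+\eta_z(0)}{1-zt}.$$

The expansion exists because $(q-p)/t$ is a polynomial of degree less than $\deg q$. It says that $v_n=\sum_z\eta_z(n)$ with $\eta_z(n)$ as in (11). All angles are rational multiples of $\pi$, so all the constants are algebraic. Q.E.D.

*Proof of Proposition 1:* Rescaling $H$, we may take $s=1$. Let

$$R(\lambda)=(1-\beta\lambda)(1-\lambda).\tag{15}$$

We have $R(1)=0$ and $R'(1)=\beta-1<0$. For small rational $\rho>0$ and each $z\in Z$, there are thus numbers $\lambda_z^+<1<\lambda_z^-<1/\beta$, tending to $1$ as $\rho\downarrow0$, with

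$$R(\lambda_z^\pm)=\pm\rho\sqrt z .$$

Define $b_z^\pm>0$ by

$$(b_z^\pm)^2=\frac{\rho\,(1+[\pm\gamma_z]^+)}{\beta\sqrt z}.\tag{16}$$

Let $\Lambda$ be the diagonal matrix of the $\lambda_z^\pm$, let $b$ be the vector of the $b_z^\pm$, and set

$$H=\begin{bmatrix}1&-b'\\-b&\Lambda\end{bmatrix}.$$

Since $H\to I$ as $\rho\downarrow0$, we can fix $\rho$ with $\|H-I\|\le\epsilon$ and $\mu:=\rho^2z_*\le\epsilon^4$.

Write $x-\bar x=(x^1,y)$, and for now ignore the bounds on $y$. A step of size $\beta$ followed by a step of size $1$ acts as follows:

$$(0,y)\ \mapsto\ \big(\beta[b'y]^+,\,(I-\beta\Lambda)y\big)\ \mapsto\ \big([b'(I-\beta\Lambda)y]^+,\ R(\Lambda)y+\beta b[b'y]^+\big).$$

Consider the sequence defined from $y_0$ by

$$\begin{aligned}y_{4n+1}&=(I-\beta\Lambda)y_{4n},& y_{4n+2}&=R(\Lambda)y_{4n}+\beta b[b'y_{4n}]^+,\\ y_{4n+3}&=(I-\beta\Lambda)y_{4n+2},& y_{4n+4}&=R(\Lambda)y_{4n+2}.\end{aligned}\tag{17}$$

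It describes the actual run from $(0,y_0)$ provided that

$$b'y_{4n+j}\le0,\qquad j=1,2,3,\quad n\ge0.\tag{18}$$

In that case $x^1_{4n+1}=\beta[b'y_{4n}]^+$, and $x_k^1=0$ for all other $k$.

On the two coordinates belonging to $z$, the matrix $R(\Lambda)^2$ is multiplication by $\rho^2z$. Also, by (16),

$$\beta\sum_\pm(b_z^\pm)^2R(\lambda_z^\pm)=\rho^2\gamma_z .$$

Hence the numbers $\rho^{-2n}\sum_\pm b_z^\pm(y_{4n})_z^\pm$ obey (11). Choose

$$(y_0)_z^+=\eta_z(0)/b_z^+,\qquad (y_0)_z^-=0 .$$

Then $[b'y_{4n}]^+=\rho^{2n}u_n$. Since $\|R(\Lambda)^2\|=\mu$, we have

$$\mu^{-n}|y_{4n}|\le|y_0|+\frac{\beta|R(\Lambda)b|}{\mu}\sum_{i<n}z_*^{-i}u_i .$$

The right side is bounded uniformly in $n$ and $N$, because $u_i\le C2^i$ and $z_*>2$. Thus $|y_{4n+j}|\le C'\mu^n$ for $0\le j\le3$, with $C'$ independent of $N$.

It remains to enforce (18). Let $e$ have the coordinates $e_{z_*}^\pm=\mp1/b_{z_*}^\pm$ and zeros elsewhere. Then $b'e=0$ and $R(\Lambda)^2e=\mu e$. Writing $\lambda^\pm$ for $\lambda_{z_*}^\pm$, we find

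$$\begin{aligned}b'(I-\beta\Lambda)e&=-\beta(\lambda^--\lambda^+)<0,\\ b'R(\Lambda)e&=-2\sqrt\mu<0,\\ b'(I-\beta\Lambda)R(\Lambda)e&=-\sqrt\mu\,(2-\beta\lambda^+-\beta\lambda^-)<0 .\end{aligned}$$

Adding $De$ to $y_0$ adds $D\mu^ne$ to $y_{4n}$ and leaves $b'y_{4n}$ unchanged. It adds $D\mu^n$ times these three negative numbers to the three quantities in (18). One large integer $D$ therefore enforces (18) for all $n$ and $N$.

The resulting run has $x^1_{4n+1}=\beta\rho^{2n}u_n$ and $|x_k-\bar x|\le C''\epsilon^k$, with $C''$ independent of $N$. Multiply $y_0$ by a positive rational number less than $\epsilon/C''$. By homogeneity we obtain $|x_k-\bar x|\le\epsilon^{k+1}$, so the bounds on $y$ are indeed irrelevant. Properties b) and c) follow from Lemma 3. Q.E.D.

*Corollary 1.1:* For any two distinct positive algebraic step sizes used alternately as in (6), there is a fixed problem (5) with algebraic data on which identification from a given algebraic starting point is undecidable. Both steps lie in $(0,2/L)$, and the condition number of $H$ can be arbitrarily close to one.

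## III. The Armijo Rules—The Threshold for Undecidability

We first recall when no backtracking occurs (cf. [1, Lemmas 1 and 2]). With $d=x-x(a)$, the projection inequality gives $|d|^2\le a\nabla f(x)'d$. Hence

$$f(x)-f[x(a)]=\nabla f(x)'d-\tfrac12d'Hd\ge(1-aL/2)\nabla f(x)'d ,$$

and both tests (3) and (4) are passed whenever

$$aL\le2(1-\sigma).\tag{19}$$

The next proposition shows that the slightest violation of (19) at $a=s$ permits undecidability.

*Proposition 2:* Let $s>0$, $\beta\in(0,1)$, and $\sigma\in(0,1/2)$ be algebraic, and let $\bar L>2(1-\sigma)/s$. There is an instance with $L<\bar L$ that is universal for both Armijo rules. On all its runs the step sizes are given by (6).

*Proof:* Take $s=1$ and put $\omega=2(1-\sigma)\in(1,2)$. We append to the instance of Proposition 1 two uncoupled variables that decide the outcome of every test.

Choose a rational $\nu_2\ne1/\beta$ with

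$$\omega<\nu_2<\min\{2,\ \omega/\beta,\ \bar L\}.$$

With $R$ as in (15), the number $\theta=|R(\nu_2)|$ lies in $(0,1)$. Let $\nu_1\in(0,1)$ solve $R(\nu_1)=\theta$. For $a\in\{\beta,1\}$ define

$$m(a)=\Big(\frac{1-a\nu_2}{1-a\nu_1}\Big)^2 .$$

Then $m(\beta)m(1)=1$, and $m(a)-1$ has the sign of $a(\nu_1+\nu_2)-2$. If $m(1)\le1$, we would have $m(\beta)<1$, which is impossible. Hence $m(1)>1$.

The new variables are $1+\zeta^1$ and $1+\zeta^2$, with cost $\frac12\sum_i\nu_i(\zeta^i)^2$. In either test at $a=1$, their contribution to the left side minus the right side is

$$\Delta=\Delta_1-\Delta_2,\qquad \Delta_i=\tfrac12|\omega-\nu_i|\,(\nu_i\zeta^i)^2 .$$

A step of size $a$ multiplies $\Delta_2/\Delta_1$ by $m(a)$. Choose a rational initial $\zeta$ with $|\zeta|<1/2$ and $1<\Delta_2/\Delta_1<m(1)$. Under (6), $\Delta$ is negative at $k=0$, is positive at $k=1$, and is multiplied by $\theta^2$ every two iterations. So there is $c_0>0$ such that, at every iteration $k$,

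$$(-1)^{k+1}\Delta\ge c_0\theta^k.\tag{20}$$

Apply Proposition 1 with $\epsilon<1/2$ so small that

$$\nu_1<1-\epsilon,\qquad 1+\epsilon<\nu_2,\qquad \epsilon^2\le\theta,\qquad 3\epsilon^2<c_0 .$$

The combined Hessian has extreme eigenvalues $\nu_1$ and $L=\nu_2$, and the combined starting point is at distance less than one from the solution.

Suppose the first $k$ step sizes agree with (6). Let $\delta\le\epsilon^{k+1}$ be the norm of the error in the old variables. Their error at the trial point $x_k(1)$ also has norm at most $\delta$. Since $L<2$ and $\sigma<1/2$, they contribute at most $\delta^2$ in absolute value to the left side of either test, and at most $2\delta^2$ to the right side. Now $3\delta^2<c_0\theta^k$, so by (20) the step $1$ is rejected for even $k$ and accepted for odd $k$. The step $\beta$ passes both tests by (19). Thus $a_k$ agrees with (6), and the result follows by induction. Q.E.D.

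With a constant step size the situation is entirely different, however many constraints are degenerate.

*Proposition 3:* Apply (2) to problem (1) with $x_0\ge0$ and a constant step $a\in(0,2/L)$. There is an index $\bar k$ such that $A(x_{k+2})=A(x_k)$ for all $k\ge\bar k$. If $H,c,a,x_0$ are algebraic, such an index can be computed from them, and identification is decidable.

The proof is in the Appendix. The period two is reminiscent of the theorem of Goles and Olivos on symmetric threshold networks [19].

If $sL\le2(1-\sigma)$, then by (19) both Armijo rules generate the same iterates as the constant step $s$. Propositions 2 and 3 therefore locate the boundary exactly.

*Corollary 3.1:* Fix algebraic $s>0$, $\beta\in(0,1)$, $\sigma\in(0,1/2)$, a number $\bar L>0$, and either Armijo rule. For problems (1) with $L\le\bar L$ and with algebraic data and starting point, identification is decidable if and only if

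$$\bar L\le2(1-\sigma)/s .$$

Above this threshold it is undecidable for one fixed problem with a single active constraint, and on the runs of that problem that identify, the identification time has no computable bound.

## IV. Scaling—An Example

In the experiments of [1], each partial derivative is divided by the corresponding diagonal entry of the Hessian, and $s=1$. When $H$ has unit diagonal, this scaled method coincides with the unscaled one. We show that the instance of Proposition 2, with $s=1$, can be given a unit diagonal.

We already have $H_{11}=1$. Let $H_0$ be the principal submatrix on the remaining coordinates, and let $\chi$ be its trace minus its order. Append $J$ uncoupled variables with curvature $1-\chi/J$, started at their optimal value $1$. For large $J$ this curvature lies in $(\nu_1,\nu_2)$, and the enlarged $H_0$ has trace equal to its order.

If its diagonal entries are not all $1$, then one exceeds $1$ and another is less than $1$. A rotation in these two coordinates, with algebraic entries, makes one of them equal to $1$. Finitely many such rotations give a unit diagonal. Within the unit ball about $\bar x$, the iteration and both tests are invariant under orthogonal changes of the coordinates of $x-\bar x$ other than the first. The transformed instance is therefore universal for the scaled method.

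*Example:* The parameters used in [1] are $s=1$ and $\sigma=\beta=0.1$. Here $\omega=1.8$, and we may take $\nu_2=1.81$. Then

$$\theta=0.66339<0.66861=R(0.31),$$

so $\nu_1>0.31$. For this implementation, including its scaling, identification is undecidable on a fixed problem with condition number less than $6$.

## V. Conclusions

For strictly convex quadratic problems on the orthant with algebraic data, and algebraic Armijo parameters with $\sigma<1/2$, there are three regimes. Without degenerate constraints, identification always occurs [1]. When $sL\le2(1-\sigma)$, it may fail but is decidable. With one degenerate constraint and any larger bound on $L$, it is undecidable, even on runs that backtrack only once every other iteration.

These results concern the face on which the iterates lie. They do not say that the problems are hard to solve, they do not apply to the combinations with Newton's method in [1], and they are consistent with techniques that estimate $A(\bar x)$ by thresholding [20]. Our instances have a very large fixed dimension, and we claim no stability under rounding or perturbation of the data. We have not determined the threshold for rational data or for $\sigma\ge1/2$.

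## Appendix

### Proof of Lemma 1

*Step 1: A network of gates.* Represent a configuration of the machine by the constant $1$, an indicator bit for each instruction, and the number $\kappa=2^{-j}$ for each counter with value $j$. The counter is zero exactly when the bit $[2\kappa-1]^+$ equals $1$. The product of a bit $e$ and a number $\kappa\in[0,1]$ is $[e+\kappa-1]^+$. Counter updates multiply $\kappa$ by $1/2$, $1$, or $2$.

The next configuration is therefore computed by a fixed acyclic circuit. Each gate takes the positive part of a rational linear form and has its value in $[0,1]$. A halted configuration is left unchanged.

Evaluate this circuit in rounds $r=0,1,\dots$, with input gates that copy the outputs of the preceding round. Include a gate whose value $\chi_r$ is $1$ for $r<\tau$ and $0$ afterward. In front of all these, place three *pilot* gates. The first computes

$$\alpha_r=\Theta^2\alpha_{r-1}-(\Theta^2-1)\chi_{r-1},\qquad \alpha_{-1}=\chi_{-1}=1,$$

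reading $\alpha_{r-1}$ from the third. The other two copy the first. Thus

$$\alpha_r=\Theta^{2[r-\tau]^+}.\tag{A1}$$

The values of all gates, numbered $1,\dots,m$ in order of evaluation, obey

$$h_i(r)=\Big[\sum_{j<i}E_{ij}h_j(r)+\sum_{j>i}E_{ij}h_j(r-1)\Big]^+,\tag{A2}$$

where $E$ is rational and $h(-1)$ is rational and affine in $2^{-N}$. Only the weights of the first pilot depend on $\Theta$, and the machine's gates do not read the pilots. Hence $m$ is independent of $\Theta$, and every bracket in round $r$ has absolute value at most $B_0\alpha_r$, for an integer $B_0$ independent of $\Theta$, $r$, and $N$.

*Step 2: Accumulating cells.* Replace gate $i$ by two cells $i^+,i^-$. Visit the $J=2m$ cells cyclically in the order $1^+,1^-,2^+,2^-,\dots$. Each cell has a potential. When cell $j$ is visited, it emits the positive part $\xi$ of its potential, and the potential of each cell $l$ increases by $C_{lj}\xi$. We set

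$$C_{jj}=-1,\qquad C_{i^+i^-}=C_{i^-i^+}=1,\qquad C_{l^\pm i^+}=\pm E_{li}\quad(l\ne i),$$

with all other entries zero. The initial potentials of $i^\pm$ are $\pm\sum_{j>i}E_{ij}h_j(-1)$.

The two potentials of a pair always sum to zero. If they are $(v,-v)$ just before the pair is visited, the cells emit $[v]^+$ and $[-v]^+$, and both potentials are then zero. By induction, $v$ is the bracket in (A2). So cell $i^+$ emits $h_i(r)$ in round $r$, and every emission in that round is at most $B_0\alpha_r$.

*Step 3: One recurrence.* We place the cells on a set of Sidon type. Number them $1,\dots,J$ in visiting order, and put

$$t_j=4^j-4,\qquad T=4^{J+1}.$$

By uniqueness of base-$4$ expansions, the residue of $t_i+t_j+t_l$ modulo $T$ determines the multiset $\{i,j,l\}$. In particular, the differences $t_l-t_j$ with $l\ne j$ are distinct and nonzero modulo $T$.

Let $\Omega=\Theta^2JB_0\max|C_{lj}|$. Define $K_d=C_{lj}$ if $d\equiv t_l-t_j\pmod T$, and $K_d=-\Omega$ if $d$ is congruent to no such difference. This is consistent because all $C_{jj}$ are equal. Let $F_{t_j}$ be the initial potential of cell $j$. Call the residues other than $t_1,\dots,t_J$ *idle*, and put $F_t=-\Omega$ on them.

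For each idle $t$, at least one of the three cells $j\in\{1^+,2^+,3^+\}$ has $K_{t-t_j}=-\Omega$. Otherwise, for each of them,

$$t\equiv t_j+t_{l(j)}-t_{i(j)}\pmod T,$$

where $i(j)\notin\{j,l(j)\}$ because $t$ is idle. Comparing two such cells $j,j'$ gives the multiset identity $\{j,l(j),i(j')\}=\{j',l(j'),i(j)\}$. Hence $i(j)=i(j')$ and $\{j,l(j)\}=\{j',l(j')\}$. A two-element multiset would then contain three different cells, which is impossible.

We now show by induction that, in (7), $\xi_{rT+t_j}$ is the emission of cell $j$ in round $r$, and $\xi_{rT+t}=0$ for idle $t$. At $rT+t_j$, the bracket in (7) is the potential of cell $j$ by construction. At an idle position in round $r$, it is at most

$$-\Omega\Big(1+\sum_{r'<r}\alpha_{r'}\Big)+JB_0\max|C_{lj}|\sum_{r'\le r}\alpha_{r'} .$$

This is nonpositive because $\alpha_0=1$ and $\alpha_{r'}\le\Theta^2\alpha_{r'-1}$.

Finally, by (A1), $\Theta^{-r}\alpha_r$ equals $\Theta^{-r}$ for $r\le\tau$ and $\Theta^{r-2\tau}$ for $r\ge\tau$. Its sum over $r<2\tau+1$ is at most $4$, so the first part of (8) holds with $B=4JB_0$. If $\tau<\infty$, then $t_1=0$ gives $\xi_{i^*}=\alpha_{2\tau+1}=\Theta^{2\tau+2}$, which is the second part. Q.E.D.

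### Proof of Proposition 3

We use the following special case of [21, Theorem 2.9]. Let $\Psi$ be a polynomial on a compact convex semialgebraic set, and $+\infty$ outside it. Suppose a sequence $\{z_k\}$ in this set satisfies, for some $c_1,c_2>0$,

$$\Psi(z_k)-\Psi(z_{k+1})\ge c_1|z_{k+1}-z_k|^2,\qquad \operatorname{dist}(0,\partial\Psi(z_{k+1}))\le c_2|z_{k+1}-z_k|,\tag{A3}$$

where $\partial\Psi$ is the gradient plus the normal cone. Then $\{z_k\}$ converges.

*Lemma 4:* Let $U,V$ be finite products of lines and half-lines $[0,\infty)$, with projections $P_U,P_V$. Let $W$ be a matrix, let $u_0\in U$, and define

$$v_k=P_V(Wu_k),\qquad u_{k+1}=P_U(W'v_k).$$

Then each half-line coordinate of $u_k$ or $v_k$ is either zero for all large $k$ or positive for all large $k$.

*Proof:* We use induction on the total number of coordinates plus the number of half-lines. If some $u_k$ or $v_k$ vanishes, all later ones do. This includes the case where $U$ or $V$ has dimension zero.

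Otherwise, let $\hat u_k,\hat v_k$ be the normalized vectors. Put $z_k=(\hat u_k,\hat v_k)$ and $\alpha_k=\hat v_k'W\hat u_k=|P_V(W\hat u_k)|>0$. For $v\in V$ we have $v'W\hat u_k\le\alpha_kv'\hat v_k$. Hence $\hat v_k$ maximizes $v'W\hat u_k$ over $v\in V$, $|v|\le1$, and for unit vectors $v\in V$,

$$\alpha_k-v'W\hat u_k\ge\tfrac12\alpha_k|v-\hat v_k|^2 .$$

The corresponding statements hold for $\hat u_{k+1}$ as the maximizer of $\hat v_k'Wu$. The successive maximum values are therefore nondecreasing, and

$$\alpha_{k+1}-\alpha_k\ge\tfrac12\alpha_0|z_{k+1}-z_k|^2 .$$

Take $\Psi(u,v)=-v'Wu$ on $\{u\in U,\ v\in V,\ |u|\le1,\ |v|\le1\}$. The optimality conditions of the two maximizations give

$$\big(W'(\hat v_k-\hat v_{k+1}),\,0\big)\in\partial\Psi(z_{k+1}).$$

Thus (A3) holds and $z_k$ converges to a pair $(\hat u,\hat v)$. With $\alpha=\lim\alpha_k>0$, we have $P_V(W\hat u)=\alpha\hat v$ and $P_U(W'\hat v)=\alpha\hat u$.

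Suppose some half-line coordinate of $W\hat u$ or $W'\hat v$ is nonzero. The same coordinate of $Wu_k$ or $W'v_k$ then has a fixed strict sign for large $k$. If the sign is positive, replace the half-line by a line. If it is negative, delete the coordinate. The induction hypothesis applies to the tail of the sequence.

In the remaining case, $W\hat u=\alpha\hat v$, $W'\hat v=\alpha\hat u$, and $\hat u,\hat v$ are supported on the line coordinates. Orthogonal changes of those coordinates make $\hat u$ and $\hat v$ coordinate vectors. Then $W$ splits off the $1\times1$ block $\alpha$. Delete these two coordinates and apply the induction hypothesis. Q.E.D.

Now put $W=I-aH$. Since $\|W\|<1$, we have $x_k\to\bar x$. For large $k$, the coordinates with $\bar x^i>0$ are positive, and those with $\partial f(\bar x)/\partial x^i>0$ are zero. Delete the latter. The remaining error then obeys $e_{k+1}=P_U(\tilde We_k)$, where $\tilde W$ is a principal submatrix of $W$ and $U$ has one half-line for each degenerate constraint. Lemma 4, applied to the even and odd iterates, proves that $\bar k$ exists.

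For algebraic data we can test whether a given $\bar k$ has the required property. Let $D_j$ be the diagonal $0$–$1$ matrix selecting the positive coordinates of $x_{\bar k}$ for even $j$, and those of $x_{\bar k+1}$ for odd $j$. Define

$$\tilde x_0=x_{\bar k},\qquad \tilde x_{j+1}=D_{j+1}(W\tilde x_j-ac).$$

The property holds if and only if, for every $j$, the positive coordinates of $W\tilde x_j-ac$ are exactly those selected by $D_{j+1}$.

The vectors $\tilde x_{2j}$ obey an affine recursion with matrix $D_0WD_1WD_0$, which is positive semidefinite and has norm less than one. For $j\ge1$, each coordinate of $W\tilde x_{2j}-ac$ and of $W\tilde x_{2j+1}-ac$ is therefore a finite sum $\sum_i\alpha_i\mu_i^j$, with computable algebraic $\alpha_i$ and distinct computable algebraic $\mu_i\in(0,1]$. Such a sum is identically zero, or has the sign of its leading nonzero term beyond a computable index. The test thus reduces to finitely many comparisons.

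Trying $\bar k=0,1,\dots$ in turn produces a valid index. Identification occurs exactly when $A(x_{\bar k})=A(x_{\bar k+1})=A(\bar x)$, and $\bar x$ can be computed by checking the optimality conditions on each face. Q.E.D.
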